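\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,dsfont,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\reg}{\operatorname{regret}}

\begin{document}

\title{Bandit Channel Allocation for Remote Estimation of Multiple Unstable Processes: The Minimax Regret Exponent and a Second Critical Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies remote state estimation of $N$ unstable Gauss-Markov processes whose sensors share $M$ lossy channels. The reception probability of every sensor-channel link is unknown, and performance is measured against the optimal scheduler that knows these probabilities. For arbitrary plants and all $N,M\geq2$, we prove that the minimax estimation regret over $T$ steps is $T^{\max\{1/2,\,2/(2+\eta)\}+o(1)}$, where $\eta>1$ measures the stability margin. The usual square-root rate therefore holds exactly when every sensor is guaranteed a link with reception probability at least $1-\rho(A_n)^{-4}$. As this guarantee decreases to the classical critical value $1-\rho(A_n)^{-2}$, the exponent rises continuously to $2/3$. One algorithm, which does not know $\eta$, attains the exponent and keeps the expected error covariances bounded. We also show that no algorithm has logarithmic regret on every instance.
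\end{abstract}

\section{Introduction}
Learning is increasingly used to schedule the sensors of networked estimators, because link statistics are rarely known in advance. When the plants are unstable, the price of a wrong decision grows exponentially with the time since the last reception. We ask whether this changes the rate at which a good schedule can be learned.

Leong, Quevedo and Liu \cite{LQL} formulated channel selection for one process as a bandit problem. They introduced the estimation regret, reported logarithmic regret for sampling based algorithms, and left the allocation of channels to multiple processes for future work. That problem is the subject of this paper. With several processes there is no best arm: the optimal allocation depends on all the current error covariances, and solves a Markov decision process (MDP) with infinitely many states and exponentially growing costs.

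For multiple processes and known channel statistics, stability is characterized in \cite{LiuStab}. Schedules have been learned by reinforcement learning for one process \cite{Wu} and for several \cite{LeongDRL,Pang}, without regret bounds. Regret bounds are available for throughput \cite{Gai} and for the age of information \cite{Fatale,Atay,Prasad}, where costs are bounded or grow linearly. Rates of order $\sqrt T$, up to logarithms, are known for finite MDPs \cite{Jaksch}, for the Bayesian regret in certain countable MDPs with polynomial costs \cite{Adler}, and for adaptive control of Markov jump systems \cite{Sattar}. To our knowledge, no regret rate was known for the present problem.

We find that $\sqrt T$ is in general unattainable. Under packet loss the error covariance has a power-law tail \cite{Mo}, say with index $\eta$. A link that is better by $\Delta$, but is needed by another sensor, is worth using only when the covariance exceeds about $1/\Delta$. Knowing that it is better saves about $T\Delta^\eta$, while finding out costs about $\Delta^{-2}$. The two amounts balance at $T^{2/(2+\eta)}$. This differs from the rate $T^{1/\eta}$ of heavy-tailed bandits \cite{Bubeck}, and for $1<\eta<2$ it lies strictly between the rates $T^{1/2}$ and $T^{2/3}$ of finite partial monitoring \cite{Bartok}. Intermediate exponents are known for specially constructed games with infinitely many outcomes \cite{LattimorePM}.

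\emph{Summary of contributions}:
\begin{itemize}
\item We determine the minimax regret exponent for arbitrary unstable plants and all $N,M\geq2$ (Theorem~\ref{thm:main}). It is attained by an algorithm that is mean-square stable while learning (Theorem~\ref{thm:stable}).
\item We prove that a scheduler that is optimal for the mean-square error automatically bounds every moment that any scheduler can bound (Theorem~\ref{thm:moments}). This is the main ingredient of the upper bound.
\item We show that logarithmic regret on every instance is impossible when $N,M\geq2$ (Theorem~\ref{thm:nolog}). We also show that exponents above $1/2$ require at least two sensors, at least two channels, and sensor-dependent statistics (Theorem~\ref{thm:shared}).
\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:stab} and~\ref{sec:perf} treat stability and regret. An example and conclusions follow in Sections~\ref{sec:num} and~\ref{sec:concl}.

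\emph{Notation}: $\rho(\cdot)$ is the spectral radius and $\mathds{1}(\cdot)$ the indicator function. We write $\E[X;\mathcal E]$ for $\E[X\mathds{1}(\mathcal E)]$. The constants $C<\infty$, $\kappa>0$ and $\beta\in(0,1)$ may change between occurrences. They depend on the plants, on $M$, and on parameters declared fixed, but not on the state or the horizon. We write $f\asymp f'$ if $\kappa f'\leq f\leq Cf'$.

\section{System Model}\label{sec:model}
For $n=1,\dots,N$, process $n$ and its sensor obey
$$x_{n,k+1}=A_nx_{n,k}+w_{n,k},\qquad y_{n,k}=H_nx_{n,k}+v_{n,k},$$
with independent white Gaussian noises of covariances $Q_n$ and $R_n>0$. The pair $(A_n,H_n)$ is observable, $(A_n,Q_n^{1/2})$ is controllable, and
$$r_n\triangleq\rho(A_n)^2>1.$$
As in \cite{LQL}, each sensor transmits the estimate of a steady-state Kalman filter with error covariance $\overline P_n$. The remote error covariance is $P_{n,k}=h_n^{\tau_{n,k}}(\overline P_n)$, where $h_n(X)=A_nXA_n^\top+Q_n$ and the \emph{age} $\tau_{n,k}$ is the time since the last reception. The state is $s_k=(\tau_{1,k},\dots,\tau_{N,k})$, with $s_0=0$ unless stated otherwise. The cost of $s=(\tau_1,\dots,\tau_N)$ is
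$$c(s)\triangleq\sum_{n=1}^Nc_n(\tau_n),\qquad c_n(\tau)\triangleq\tr h_n^\tau(\overline P_n).$$

A \emph{link} $(n,m)$ pairs sensor $n$ with channel $m\in\{1,\dots,M\}$. In slot $k\geq0$ the scheduler chooses an \emph{action} $a_k$, which is a set of links in which no sensor or channel occurs twice. Link $(n,m)$ succeeds with unknown probability $\theta_{n,m}=1-q_{n,m}$, independently across links and slots. We have $\tau_{n,k+1}=0$ if sensor $n$ is scheduled and succeeds, and $\tau_{n,k+1}=\tau_{n,k}+1$ otherwise. A \emph{policy} chooses $a_k$, possibly at random, from the history $\F_k$ of earlier actions and their outcomes. It knows the plant parameters.

Let $\theta_n^*=\max_m\theta_{n,m}$, $q_n^*=1-\theta_n^*$ and $\bar q_n=(\prod_mq_{n,m})^{1/M}$. The \emph{margin} of the instance $\theta$ is
\begin{equation}\label{eq:eta}
\eta_\theta\triangleq\min_n\frac{\log(1/q_n^*)}{\log r_n}.
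\end{equation}
Thus $\eta_\theta>1$ is the classical condition $\theta_n^*>1-\rho(A_n)^{-2}$ for all $n$, and $\eta_\theta\geq2$ means $\theta_n^*\geq1-\rho(A_n)^{-4}$ for all $n$. For fixed $\delta\in(0,1)$ define
\begin{align*}
\mathcal K_\delta&\triangleq\{\theta\in[0,1-\delta]^{N\times M}:r_nq_n^*\leq1-\delta\text{ for all }n\},\\
\Theta_\delta&\triangleq\{\theta\in[0,1-\delta]^{N\times M}:r_n\bar q_n\leq1-\delta\text{ for all }n\}\subseteq\mathcal K_\delta,\\
\Theta_\delta(\eta)&\triangleq\{\theta\in\Theta_\delta:\eta_\theta\geq\eta\}.
\end{align*}
Constants will be uniform in $\theta$ over these sets, on which $\eta_\theta$ stays in a compact subset of $(1,\infty)$. We study learning on $\Theta_\delta$. This set allows links that are not stabilizing, and even links that never succeed.

\begin{remark}
Apart from its boundary, the condition on $\bar q_n$ is forced if channel labels carry no information. Let $k_m$ count the uses of $(n,m)$ in the first $k$ slots. Then $\Prob(\tau_{n,k}=k)=\overline\E[\prod_mq_{n,m}^{k_m}]$, where $\overline\E$ refers to the instance with row $n$ of $\theta$ set to zero. By the arithmetic-geometric mean inequality, the average of this probability over the cyclic shifts of row $n$ is at least $\bar q_n^{\,k}$. So if $r_n\bar q_n>1$, Lemma~\ref{lem:cost} below shows that every policy is unstable on one of the shifts.

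For $N=1$, Thompson sampling performs identically on all shifts. Hence \cite[Theorem 2]{LQL} cannot hold under the sole assumption that the best channel is stabilizing. The recursion used in its proof treats the selected channel as independent of the current covariance. We use the model of \cite{LQL}, but none of its theorems.
\end{remark}

\subsection{Preliminaries}
\begin{lemma}\label{lem:cost}
Each $c_n$ is nondecreasing, $c_n(1)>c_n(0)>0$, and $c_n(\tau)\asymp(1+\tau)^{d_n}r_n^\tau$ for some $d_n\geq0$. Consequently there are $d$ and $K$ with
\begin{equation}\label{eq:growth}
c_n(\tau+j)\leq C(1+j)^dr_n^jc_n(\tau),\qquad c_n(\tau+1)\leq Kc_n(\tau).
\end{equation}
\end{lemma}
\begin{proof}
Under our assumptions $h_n(\overline P_n)\geq\overline P_n>0$ \cite{AM}. Since $h_n$ preserves order, $c_n$ is nondecreasing. The Jordan form gives $\|A_n^\tau\|^2\asymp(1+\tau)^{d_n}r_n^\tau$. As $r_n>1$, the same holds for
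$$c_n(\tau)=\tr\big(A_n^\tau\overline P_n(A_n^\tau)^\top\big)+\sum_{i<\tau}\tr\big(A_n^iQ_n(A_n^i)^\top\big).$$
Finally, $c_n(1)=c_n(0)$ would force $h_n(\overline P_n)=\overline P_n$ and make $c_n$ constant.
\end{proof}

\section{A Bandit Algorithm for Channel Allocation}\label{sec:alg}
\subsection{Optimal Actions for Known Statistics}
When $\theta\in\mathcal K_\delta$ is known, the average cost optimality equation is
\begin{equation}\label{eq:acoe}
g_\theta+V_\theta(s)=c(s)+\min_a\E_\theta[V_\theta(s_1)\mid s_0=s,a_0=a].
\end{equation}
We fix the solution constructed in Lemma~\ref{lem:acoe}. The \emph{gap} $G_\theta(s,a)\geq0$ is the amount by which the expectation in \eqref{eq:acoe} exceeds its minimum. Actions with zero gap are called \emph{$\theta$-optimal}.

\subsection{The Fallback Rule}
The \emph{fallback rule} schedules only a sensor with the largest $c_n(\tau_n)$. Each sensor moves cyclically through the $M$ channels over the slots in which this rule schedules it. The rule needs no knowledge of $\theta$.

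\subsection{Margin-Adaptive Optimistic Scheduling}
Define
\begin{equation}\label{eq:alpha}
\alpha(\eta)\triangleq\max\Big\{\frac12,\frac2{2+\eta}\Big\}.
\end{equation}
Let $j_{n,m}$ be the number of uses of $(n,m)$ so far in the current run, and $\hat\theta_{n,m}$ its empirical success rate. Algorithm~\ref{alg} follows the principle of optimism \cite{Jaksch}, after a probing stage whose length depends on the estimated margin. Probing ensures that every link is already well estimated when a rare, large error calls for it.

\begin{algorithm}[h]
\caption{Margin-Adaptive Optimistic Scheduling (one run, stopped after $T$ slots)}\label{alg}
\begin{algorithmic}[1]
\State Set $J_0=\lceil\sqrt T\rceil$ and $b=\exp(\log^2T)$.
\State \textbf{Stage 1.} A \emph{round} uses each link once, in $NM$ slots, and then applies the fallback rule for $\lceil\log T\rceil$ slots. After $J_0$ rounds set $J=\lceil T^{\min\{\alpha(\eta_{\hat\theta}),2/3\}}\rceil$. Continue until $J$ rounds are complete.
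\State \textbf{Stage 2.} Divide the remaining time into epochs of $J_0$ slots. At the start of each epoch set $\tilde\theta_{n,m}=\hat\theta_{n,m}+(\log T)/\sqrt{j_{n,m}}$. In slot $k$, enter Stage 3 if $c(s_k)>b$ or $\tilde\theta\notin\bigcup_{\delta'>0}\mathcal K_{\delta'}$. Otherwise take a $\tilde\theta$-optimal action.
\State \textbf{Stage 3.} Apply the fallback rule until the run ends.
\end{algorithmic}
\end{algorithm}

The policy \emph{MAOS} performs consecutive runs of lengths $2,4,8,\dots$, discarding the samples between runs. It does not know $\delta$, $\eta_\theta$ or the horizon. It does call a solver for \eqref{eq:acoe}, and we make no claim about computational complexity.

\section{Stability of Remote State Estimation with Channel Allocation}\label{sec:stab}
We first show that moments stay bounded if, in each slot, some sensor with a fixed share of the cost gets a good link. We then prove that optimal actions have this property, and deduce the stability of MAOS.

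\begin{lemma}\label{lem:priority}
Let all $q_{n,m}\geq\delta$, and fix $p,\Lambda,B\geq1$ and $\gamma\in(0,1)$. Suppose that in each slot a link $(n_k,m_k)\in a_k$ is marked before its outcome is drawn, and that on every sample path
\begin{equation}\label{eq:mark}
c_{n_k}(\tau_{n_k,k})\geq\frac{c(s_k)}\Lambda\quad\text{for all }k,\qquad
\prod_{k\in I}r_{n_k}^pq_{n_k,m_k}\leq B\gamma^{|I|}\quad\text{for all intervals }I.
\end{equation}
Then $\E[c(s_{k+j})^p\mid\F_k]\leq C(\beta^jc(s_k)^p+1)$ for all $k,j\geq0$ and any initial state. The constants are uniform for $p$ in a bounded range.
\end{lemma}
\begin{proof}
Consider a window of $L$ slots, relabelled $0,\dots,L-1$, and condition on its past. Let $\iota(n)$ be the number of sensors $n'$ with $r_{n'}\leq r_n$. We claim that on every path
\begin{equation}\label{eq:path}
c_n(\tau_{n,t})\leq(CL^d)^{\iota(n)}c(s_0)\prod_{k<t}r_{n_k},\qquad t\leq L.
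\end{equation}
If $r_{n_k}\geq r_n$ for all $k<t$, this follows from \eqref{eq:growth}. Otherwise let $k<t$ be the last slot with $r_{n_k}<r_n$. By \eqref{eq:growth} and \eqref{eq:mark},
$$c_n(\tau_{n,t})\leq CL^dr_n^{t-k}c(s_k)\leq CL^d\Lambda r_n\,c_{n_k}(\tau_{n_k,k})\prod_{i=k}^{t-1}r_{n_i}.$$
Since $\iota(n_k)<\iota(n)$, induction on $\iota(n)$ proves \eqref{eq:path}.

Let $\mathcal E$ be the event that at most $N$ marked links succeed in the window. Outside $\mathcal E$, some sensor is marked after it has already succeeded. Its age is then below $L$, so at that time $c(s_k)\leq\Lambda\max_nc_n(L)$. Hence $c(s_L)^p\leq C_L$ outside $\mathcal E$, for a constant $C_L$.

For a fixed set $S$ of slots, successive conditioning gives
$$\E\prod_{k<L,\,k\notin S}\frac{\mathds 1(\text{the marked link fails in slot }k)}{q_{n_k,m_k}}=1.$$
If $|S|\leq N$, then \eqref{eq:mark} gives $\prod_{k<L}r_{n_k}^p\leq B\gamma^L\delta^{-N}\prod_{k\notin S}q_{n_k,m_k}^{-1}$. Summing over the possible sets of successful slots,
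$$\E\Big[\prod_{k<L}r_{n_k}^p;\mathcal E\Big]\leq(L+1)^NB\delta^{-N}\gamma^L.$$
With \eqref{eq:path}, this yields $\E c(s_L)^p\leq CL^{dNp+N}\gamma^Lc(s_0)^p+C_L$. Choose $L$ so that the coefficient is at most $1/2$ and iterate. An incomplete window costs at most a factor $K^{pL}$.
\end{proof}

With $p=1$ and $\Lambda=N$, the lemma applies to the fallback rule on $\Theta_\delta$. Indeed, a complete cycle of sensor $n$ contributes $(r_n\bar q_n)^M$ to the product in \eqref{eq:mark}, and in any interval fewer than $M$ uses of each sensor are left over. On $\mathcal K_\delta$ the lemma applies to the \emph{greedy rule}, which schedules a sensor of largest cost on its best channel.

For any policy, let $\Gamma(T)\triangleq\sum_{k=1}^T\E c(s_k)-Tg_\theta$.

\begin{lemma}\label{lem:acoe}
For $\theta\in\mathcal K_\delta$, equation \eqref{eq:acoe} has a solution with the following properties.\\
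(i) $V_\theta(0)=0$, $g_\theta\leq C$, $V_\theta\leq Cc$, and $V_\theta(s)-V_\theta(s')\geq c(s)-c(s')$ whenever $s\geq s'$ entrywise.\\
(ii) Under $\theta$-optimal actions, $\E c(s_j)\leq C(\beta^jc(s_0)+1)$.\\
(iii) From $s_0=0$, $\theta$-optimal actions give $\Gamma(T)\leq C$, and every policy satisfies
\begin{equation}\label{eq:gaps}
\Gamma(T)\geq\kappa\sum_{k<T}\E G_\theta(s_k,a_k)-C.
\end{equation}
The bound $\Gamma(T)\geq-C$ holds from any initial state.\\
(iv) If $\tilde\theta\in\mathcal K_\delta$ and $\tilde\theta\geq\theta$ entrywise, then $g_{\tilde\theta}\leq g_\theta$.
\end{lemma}
\begin{proof}
(i) We use the vanishing discount method \cite{Sennott}. For $\lambda\in[1/2,1)$ let $W_\lambda(s)$ be the infimum of $\E\sum_{k\geq0}\lambda^kc(s_k)$ from $s$. The greedy rule shows that $W_\lambda$ is finite and $(1-\lambda)W_\lambda(0)\leq C$. Costs are nonnegative and actions are finite in number, so $W_\lambda$ satisfies the discounted Bellman equation.

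Two copies of the system with the same actions and outcomes keep their ages ordered. Hence $W_\lambda(s)-W_\lambda(s')\geq c(s)-c(s')$ for $s\geq s'$. Put $V^\lambda=W_\lambda-W_\lambda(0)\geq0$, and let $s^\ell=(\ell,\dots,\ell)$. From $0$, any policy reaches $s^\ell$ at time $\ell$ with probability at least $\delta^{N\ell}$. Thus
$$W_\lambda(0)\geq\lambda^\ell\big(W_\lambda(0)+\delta^{N\ell}V^\lambda(s^\ell)\big),$$
so $V^\lambda(s^\ell)$ is bounded uniformly in $\lambda$ and $\theta$, for each $\ell$.

By Lemma~\ref{lem:priority}, there are $L$ and $b_0$ such that the greedy rule gives $\E c(s_L)\leq c(s_0)/2$ whenever $c(s_0)>b_0$. Run it from $s$ until the first multiple of $L$ at which the cost is at most $b_0$. The expected cost before then is at most $2LK^Lc(s)$, and the state reached is below $s^\ell$ for a fixed $\ell$. Therefore $V^\lambda\leq Cc$. Take a sequence $\lambda\uparrow1$ along which $(1-\lambda)W_\lambda(0)$ and all $V^\lambda(s)$ converge. Each state has finitely many successors, so the limits satisfy \eqref{eq:acoe} and (i).

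(ii) Under an optimal action, the expected next value of $V_\theta$ is $V_\theta-c+g_\theta\leq\beta V_\theta+C$. Also $c-c(0)\leq V_\theta\leq Cc$.

(iii) Summing \eqref{eq:acoe} gives, for any policy and initial state,
\begin{equation}\label{eq:tel}
\sum_{k<t}\E c(s_k)=tg_\theta+\sum_{k<t}\E G_\theta(s_k,a_k)+V_\theta(s_0)-\E V_\theta(s_t).
\end{equation}
Let $s_0=0$. Taking $t=T+1$ proves the first claim. For an arbitrary policy, let $t\leq T$ be the last time with $\E c(s_t)\leq g_\theta$. It exists because $c(0)\leq g_\theta$. The sum in \eqref{eq:tel} is then at least $tg_\theta-C$, and the expected costs after time $t$ exceed $g_\theta$. So $\Gamma(T)\geq-C$. The ordering of ages extends this to any initial state.

It follows that $\E c(s_T)=\Gamma(T)-\Gamma(T-1)+g_\theta\leq\Gamma(T)+C$. By \eqref{eq:tel}, the sum of the gaps is at most $\Gamma(T)+\E V_\theta(s_T)\leq C(\Gamma(T)+C)$. This is \eqref{eq:gaps}.

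(iv) Use $\theta$-optimal actions on the instance $\tilde\theta$. As $V_\theta$ is nondecreasing, its expected next value is no larger than under $\theta$. Summation gives $\sum_{k<T}\E c(s_k)\leq Tg_\theta$. Now apply (iii) to $\tilde\theta$ and let $T\to\infty$.
\end{proof}

Let $F_s(\phi)$ be the expected next value of $V_\theta$ from $s$ when each sensor $n$ is received independently with probability $\phi_n$. An action corresponds to $\phi_n=\theta_{n,m}$ on its links, and to $\phi_n=0$ for unscheduled sensors. The next lemma shows that a sensor with a small share of the cost has a small influence on $F_s$.

\begin{lemma}\label{lem:sens}
For every $\xi>0$ there is $C_\xi$ such that, for all $\theta\in\mathcal K_\delta$, all $s$ and all $\phi\in[0,1]^N$,
\begin{equation}\label{eq:sens}
\kappa c_n(\tau_n)\leq-\frac{\partial F_s}{\partial\phi_n}(\phi)\leq\xi c(s)+C_\xi c_n(\tau_n).
\end{equation}
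Here $\kappa$ depends only on the plants.
\end{lemma}
\begin{proof}
The middle term is an average of differences $V_\theta(s^+)-V_\theta(s^-)$, where $s^+$ and $s^-$ are successors of $s$ that differ only in having $n$th coordinates $\tau_n+1$ and $0$. By Lemmas~\ref{lem:cost} and~\ref{lem:acoe}(i), each difference is at least $c_n(\tau_n+1)-c_n(0)\geq\kappa c_n(\tau_n)$.

For the upper bound, take optimal actions from $s^-$ for $L$ slots, and copy the actions and outcomes to a system started at $s^+$. The trajectories satisfy $c(s_k^+)-c(s_k^-)\leq K^{k+1}c_n(\tau_n)$. By \eqref{eq:tel} and Lemma~\ref{lem:acoe}(i),(ii),
$$V_\theta(s^+)-V_\theta(s^-)\leq LK^Lc_n(\tau_n)+\E V_\theta(s_L^+)\leq C(L+1)K^{L+1}c_n(\tau_n)+C(\beta^Lc(s)+1).$$
Choose $L$ with $C\beta^L\leq\xi$, and absorb the constant term using $c_n(\tau_n)\geq c_n(0)>0$.
\end{proof}

The following exchange argument resembles the top trading cycle construction in \cite{SS}.

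\begin{lemma}\label{lem:exchange}
For every $\epsilon>0$ there are $\Lambda$ and $\omega>0$ with the following property. If $\theta\in\mathcal K_\delta$ and $G_\theta(s,a)\leq\omega$, then $a$ contains a link $(n,m)$ with
$$c_n(\tau_n)\geq c(s)/\Lambda\qquad\text{and}\qquad\theta_{n,m}\geq\theta_n^*-\epsilon.$$
\end{lemma}
\begin{proof}
We may assume $\epsilon<\min_n(1-1/r_n)$, so that $\epsilon<\theta_n^*$ for all $n$. Let $\phi$ correspond to $a$, and call sensor $n$ \emph{satisfied} if $\phi_n\geq\theta_n^*-\epsilon$. A satisfied sensor is necessarily scheduled. Take $\kappa$ from \eqref{eq:sens} and set $\omega=\epsilon\kappa\min_nc_n(0)/4$. Fix one best channel for each sensor.

Let $n_1$ be a sensor of largest cost and $\Lambda_1=N$. Suppose we have distinct unsatisfied sensors $n_1,\dots,n_i$, each after the first holding the best channel of its predecessor, with $c_{n_i}(\tau_{n_i})\geq c(s)/\Lambda_i$. By \eqref{eq:sens}, raising $\phi_{n_i}$ to $\theta_{n_i}^*$ lowers $F_s$ by at least $\epsilon\kappa c_{n_i}(\tau_{n_i})\geq4\omega$.

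The best channel of $n_i$ cannot be idle, since moving $n_i$ there would show $G_\theta(s,a)\geq4\omega$. Nor can it be held by $n_j$ with $j\leq i$. In that case $n_j,\dots,n_i$ could all move to their best channels without affecting anyone else, with the same contradiction. So it is held by a new sensor $n_{i+1}$.

Compare $a$ with the action that gives this channel to $n_i$ and leaves $n_{i+1}$ unscheduled. By \eqref{eq:sens},
$$\epsilon\kappa c_{n_i}(\tau_{n_i})-\xi c(s)-C_\xi c_{n_{i+1}}(\tau_{n_{i+1}})\leq\omega.$$
With $\xi=\epsilon\kappa/(4\Lambda_i)$, this gives $c_{n_{i+1}}(\tau_{n_{i+1}})\geq c(s)/\Lambda_{i+1}$, where $\Lambda_{i+1}=2\Lambda_iC_\xi/(\epsilon\kappa)$. There are only $N$ sensors, so the chain reaches a satisfied one. Take $\Lambda=\max_{i\leq N}\Lambda_i$.
\end{proof}

\begin{theorem}\label{thm:moments}
Let $\theta\in\mathcal K_\delta$. If $1\leq p<\eta_\theta$, every policy that takes $\theta$-optimal actions satisfies $\sup_k\E(\sum_n\tr P_{n,k})^p<\infty$. If $p\geq\eta_\theta$, no policy does.
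\end{theorem}
\begin{proof}
For $p<\eta_\theta$, choose $\epsilon$ with $\max_nr_n^p(q_n^*+\epsilon)<1$, mark the link given by Lemma~\ref{lem:exchange}, and apply Lemma~\ref{lem:priority}. For $p\geq\eta_\theta$, take $n$ with $r_n^pq_n^*\geq1$. Every policy has $\Prob(\tau_{n,k}\geq j)\geq(q_n^*)^j$ for $j\leq k$. Hence
$$\E r_n^{p\tau_{n,k}}\geq(1-r_n^{-p})\sum_{j=1}^k(r_n^pq_n^*)^j\to\infty,$$
and Lemma~\ref{lem:cost} completes the proof.
\end{proof}

Now consider one run of Algorithm~\ref{alg} from an arbitrary state $s_0$. Let $t_1$ be the first slot after Stage 1 and put $z=c(s_{t_1})$. For large $T$ we always have $t_1<T$. A \emph{violation} occurs if $|\hat\theta_{n,m}-\theta_{n,m}|>(\log T)/\sqrt{j_{n,m}}$ for some used link at some time. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:viol}
\Prob(\text{violation})\leq2NMT\,b^{-2}.
\end{equation}
Let $\zeta$ be the first time $k\geq t_1$ at which $k=T$, or $c(s_k)>b$, or a violation has occurred.

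\begin{lemma}\label{lem:run}
Fix $\epsilon_0>0$. For all large $T$, all $\theta\in\Theta_\delta$ and all $p\in[1+\epsilon_0,\eta_\theta-\epsilon_0]$:\\
(i) $\E z\leq2^{-J_0}c(s_0)+C$, $\;\E[c(s_k);k\leq t_1]\leq Cc(s_0)$, and $\E\sum_{k\leq t_1}c(s_k)\leq C(c(s_0)+\E J)\log T$.\\
(ii) For $i,j\geq0$ and $t=t_1+i$, on $\{t\leq\zeta\}$ we have $\E[c(s_{t+j})^p;t+j\leq\zeta\mid\F_t]\leq C(\beta^jc(s_t)^p+1)$.\\
(iii) $\E\sum_{k=\zeta}^Tc(s_k)\leq C\,\E z$.
\end{lemma}
\begin{proof}
(i) Imagine that the rounds continue forever, and let $z_i$ be the cost of the state after $i$ rounds. By Lemma~\ref{lem:priority}, the conditional mean of $z_{i+1}$ is at most $C(\beta^{\log T}K^{NM}z_i+1)\leq z_i/2+C$. Each slot of that round has conditional mean cost at most $Cz_i$. The three bounds follow by iteration, since $J$ is determined at the end of round $J_0$.

(ii) For $t_1\leq k<\zeta$ we have
\begin{equation}\label{eq:opt}
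0\leq\tilde\theta_{n,m}-\theta_{n,m}\leq2T^{-1/4}\log T.
\end{equation}
Thus $\tilde\theta\in\mathcal K_{\delta/2}$ for large $T$, and the action is $\tilde\theta$-optimal. Mark the link that Lemma~\ref{lem:exchange} provides for $\tilde\theta$. By \eqref{eq:opt} its true loss probability is at most $q_n^*+2\epsilon$ for large $T$. For a small fixed $\epsilon$,
$$r_n^p(q_n^*+2\epsilon)\leq r_n^{-\epsilon_0}+2\epsilon r_n^p\leq\gamma<1.$$
Apply Lemma~\ref{lem:priority} to the policy that agrees with the algorithm before $\zeta$ and is greedy from then on.

(iii) We distinguish three events. On $\{c(s_\zeta)>b\}$, the fallback rule is used from time $\zeta$. The conditional mean of the sum is then at most $C(c(s_\zeta)+T)\leq Cc(s_\zeta)$, because $b\geq T$. If $z>b$, then $c(s_\zeta)=z$. If $z\leq b$, then (ii) gives
$$\E[c(s_\zeta);c(s_\zeta)>b\mid\F_{t_1}]\leq b^{1-p}\sum_{k=t_1}^T\E[c(s_k)^p;k\leq\zeta\mid\F_{t_1}]\leq Cb^{1-p}(z^p+T)\leq Cz.$$
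The event $\{c(s_\zeta)\leq b,\ \zeta=T\}$ contributes at most $C\E z$, by (ii) and Jensen's inequality. On the remaining event a violation has occurred. There the cost stays below $Kb$ until Stage 3 begins, and has conditional mean at most $Cb$ afterwards. By \eqref{eq:viol} the contribution is at most $CT^2/b\leq C\E z$.
\end{proof}

\begin{theorem}\label{thm:stable}
Under MAOS, $\sup_{\theta\in\Theta_\delta}\sup_k\sum_n\tr\E[P_{n,k}]<\infty$ for every $\delta$.
\end{theorem}
\begin{proof}
Take $\epsilon_0$ small enough that $p=1+\epsilon_0$ is allowed in Lemma~\ref{lem:run} throughout $\Theta_\delta$. For a sufficiently long run, the lemma and Jensen's inequality give $\E c(s_k)\leq Cc(s_0)$ for all $k\leq T$, and $\E c(s_T)\leq C\E z\leq c(s_0)/2+C$. The finitely many short runs increase the cost by a bounded factor. So the expected cost is bounded at the starts of runs, and hence at all times.
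\end{proof}

\section{Performance Bounds}\label{sec:perf}
Extending the definition in \cite{LQL}, the \emph{estimation regret} of a policy is
$$\reg_\theta(T)\triangleq\sum_{k=1}^T\sum_{n=1}^N\tr\big(\E[P_{n,k}]-\E[P_{n,k}^*]\big),$$
where $P^*_{n,k}$ is generated by a policy that knows $\theta$ and $T$ and minimizes the total expected cost. By Lemma~\ref{lem:acoe}(iii), $|\reg_\theta(T)-\Gamma(T)|\leq C$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\alpha$ be given by \eqref{eq:alpha}.\\
(i) For every $\delta$ and every $\epsilon>0$, MAOS satisfies
$$\reg_\theta(T)\leq CT^{\alpha(\eta_\theta)+\epsilon}\qquad\text{for all }\theta\in\Theta_\delta,\ T\geq1.$$
For $\eta>2$, its regret is $O(\sqrt T\log T)$ uniformly on $\Theta_\delta(\eta)$.\\
(ii) Let $N,M\geq2$ and $\eta>1$, and let $\delta$ be sufficiently small. For all large $T$, every policy satisfies
$$\sup_{\theta\in\Theta_\delta(\eta)}\reg_\theta(T)\geq\kappa T^{\alpha(\eta)}.$$
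Hence the minimax estimation regret on $\Theta_\delta(\eta)$ is $T^{\max\{1/2,\,2/(2+\eta)\}+o(1)}$.
\end{theorem}

We outline the argument first. Optimism bounds the regret by a sum of confidence widths weighted by the current cost. A link may be used only when the cost is large, so the two factors cannot be averaged separately. H\"older's inequality and the moment bound of Lemma~\ref{lem:run} control their product. For the lower bound, we build an instance in which each test of one link delays the other sensors, and then improve that link slightly.

\begin{proof}[Proof of (i)]
Consider one long run from any state $s_0$. Write $\alpha=\alpha(\eta_\theta)$, $p=\eta_\theta-\epsilon_0$ and $p'=p/(p-1)$, where $\epsilon_0<\epsilon$ is small enough that $p\geq1+\epsilon_0$ on $\Theta_\delta$. If no violation has occurred when $J$ is chosen, then $|\eta_{\hat\theta}-\eta_\theta|\leq CT^{-1/4}\log T$, and so $J\asymp T^\alpha$. With \eqref{eq:viol} this gives $\E J\leq CT^\alpha$. By Lemma~\ref{lem:run}(i),(iii), the slots outside $[t_1,\zeta)$ have total expected cost at most $Cc(s_0)T^\alpha\log T$.

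For $t_1\leq k<\zeta$, let $e_k=\sum_{(n,m)\in a_k}(\tilde\theta_{n,m}-\theta_{n,m})$. Equation \eqref{eq:acoe} for $\tilde\theta$, Lemma~\ref{lem:acoe}(iv) and the upper bound in \eqref{eq:sens} give
$$c(s_k)\leq g_\theta+V_{\tilde\theta}(s_k)-\E_\theta[V_{\tilde\theta}(s_{k+1})\mid\F_k]+Cc(s_k)e_k,$$
where $\tilde\theta$ is the value in force in slot $k$. In expectation, the $V_{\tilde\theta}$ terms telescope within each epoch, leaving at most their initial value. There are at most $\sqrt T+1$ epochs, and by Lemma~\ref{lem:run}(ii) each initial value contributes at most $C\E z$. Hence
\begin{equation}\label{eq:decomp}
\Gamma(T)\leq Cc(s_0)T^\alpha\log T+C\Sigma,\qquad\Sigma\triangleq\E\sum_{t_1\leq k<\zeta}c(s_k)e_k.
\end{equation}

After Stage 1 every count is at least $J\geq J_0$, so counts at most double within an epoch. A link used when its count is $j$ therefore contributes at most $C(\log T)/\sqrt j$ to $e_k$. Thus, on every path,
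$$\sum_{t_1\leq k<\zeta}e_k^{p'}\leq C(\log T)^{p'}\sum_{\kappa T^\alpha\leq j\leq T}j^{-p'/2}.$$
Lemma~\ref{lem:run}(ii) gives $\E[\sum_{t_1\leq k<\zeta}c(s_k)^p\mid\F_{t_1}]\leq Cz^pT$. By H\"older's inequality, conditionally on $\F_{t_1}$,
\begin{equation}\label{eq:holder}
\Sigma\leq Cc(s_0)\,T^{1/p}\log T\,\Big(\sum_{\kappa T^\alpha\leq j\leq T}j^{-p'/2}\Big)^{1/p'}.
\end{equation}
The last sum is at most $1+\log T$ times the largest value of $j^{1-p'/2}$ in its range. Therefore
$$\Sigma\leq Cc(s_0)\log^2T\,\max\big\{T^{1/2},\,T^{\alpha/2+(1-\alpha)/p}\big\}.$$
Now $\alpha\geq2/(2+\eta_\theta)$ is equivalent to $(1-\alpha)/\eta_\theta\leq\alpha/2$, and $1/p\leq1/\eta_\theta+\epsilon_0$. So both exponents are at most $\alpha+\epsilon_0$, and $\Gamma(T)\leq Cc(s_0)T^{\alpha+\epsilon}$.

On $\Theta_\delta(\eta)$ with $\eta>2$, use instead a fixed $p\in(2,\eta)$. Then $p'<2$, the sum in \eqref{eq:holder} is at most $CT^{1-p'/2}$, and $\Gamma(T)\leq Cc(s_0)\sqrt T\log T$.

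Finally, sum these bounds over the runs of MAOS, using Theorem~\ref{thm:stable} for their initial costs. If the horizon falls inside a run, extend it to the end of that run. This increases the horizon by at most a constant factor and, by Lemma~\ref{lem:acoe}(iii), decreases $\Gamma$ by at most $C$.
\end{proof}

\begin{proof}[Proof of (ii)]
We first prove a bound of order $T^{2/(2+\eta)}$, and then one of order $\sqrt T$.

\emph{The instances}: Let $q=r_1^{-\eta}$. In the instance $\theta^0$, sensor 1 has loss probability $q$ on every channel. For each $n\geq2$, channel 2 is the unique best channel and channel 1 is a worst channel. If $N>M$, we take $\theta^0_{n,1}=0$ for $n\geq2$. In these rows we choose the entries for channels $2,\dots,M$ below 1, but close enough to 1 that $r_n\bar q_n<1$ and $r_n^\eta q_n^*\leq1$.

The instance $\theta^\Delta$ is obtained by adding $\Delta\in[0,q/2]$ to $\theta^0_{1,2}$. All these instances lie in $\Theta_\delta(\eta)$ for small $\delta$. We use the subscripts $0$ and $\Delta$ to refer to them. Let $I_k=\mathds 1((1,2)\in a_k)$ and $D=\sum_{k<T}I_k$. By the chain rule for relative entropy \cite{LS}, the laws of the observations over $T$ slots satisfy
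\begin{equation}\label{eq:kl}
\mathrm{KL}(\Prob_0\|\Prob_\Delta)\leq C\Delta^2\E_0D.
\end{equation}

\emph{The other sensors}: Regard sensors $2,\dots,N$ as a system of their own with $M$ channels, cost $c'$ and optimal average cost $g'$. In every state it has an optimal action that leaves channel 1 idle. Indeed, for $N>M$ that channel is useless to it, and for $N\leq M$ a sensor using it can move to an idle channel that is at least as good. By \eqref{eq:sens}, any action of this system that leaves channel 2 idle has gap at least $\kappa$. So \eqref{eq:gaps} gives a constant $\kappa_0>0$ such that, for all policies and all $\Delta$,
\begin{equation}\label{eq:others}
\sum_{k=1}^T\E_\Delta c'(s_k)\geq Tg'+\kappa_0\E_\Delta D-C.
\end{equation}

\emph{Sensor 1}: Define
$$u(\tau)=\sum_{j\geq0}q^j\big(c_1(\tau+j)-c_1(j)\big),\qquad g_1=(1-q)\sum_{j\geq0}q^jc_1(j).$$
Since $r_1q<1$, these series converge and $u(\tau)\asymp c_1(\tau)$ for $\tau\geq1$. Also $u(0)=0$ and $g_1+u(\tau)=c_1(\tau)+qu(\tau+1)$.

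Let $U_k$ be independent and uniform on $[0,1]$, and let sensor 1 succeed on channel $m$ when $U_k<\theta^\Delta_{1,m}$. Define a virtual age by $\sigma_0=0$, with $\sigma_{k+1}=0$ if $U_k<1-q+\Delta I_k$ and $\sigma_{k+1}=\sigma_k+1$ otherwise. Then $\sigma_k\leq\tau_{1,k}$, with equality if sensor 1 is always scheduled. Moreover $\Prob_\Delta(\sigma_k\geq j)\leq q^j$, so $\E_\Delta c_1(\sigma_k)\leq C$. The conditional mean of $u(\sigma_{k+1})$ is $(q-\Delta I_k)u(\sigma_k+1)$, and summation gives
\begin{equation}\label{eq:one}
\sum_{k=1}^T\E_\Delta c_1(\sigma_k)=Tg_1-\Delta\sum_{k<T}\E_\Delta[I_ku(\sigma_k+1)]+O(1).
\end{equation}
On $\theta^0$, reserving channel 1 for sensor 1 achieves cost at most $T(g_1+g')+C$. Thus every policy has
\begin{equation}\label{eq:reg0}
\reg_0(T)\geq\kappa_0\E_0D-C.
\end{equation}

\emph{An informed policy on $\theta^\Delta$}: Sensor 1 normally uses channel 1, while the others take optimal actions on the remaining channels. When its age equals $\ell$, it uses channel 2 and the others are silent for one slot.

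These interruptions are independent of the other sensors' links and are separated by at least $\ell$ normal slots. Condition on their times. By Lemma~\ref{lem:acoe}(ii), for all large $\ell$ the mean of $c'$ at an interruption is at most half its mean at the previous one, plus $C$. Each interruption therefore has expected gap at most a constant $B_1$, independent of $\ell$. By \eqref{eq:tel} and \eqref{eq:one}, the total cost is at most
$$T(g_1+g')+C-\big(\Delta u(\ell+1)-B_1\big)\sum_{k<T}\Prob_\Delta(\sigma_k=\ell).$$
For $k>\ell$ we have $\Prob_\Delta(\sigma_k=\ell)\geq(1-q)q^\ell$.

Set $\Delta=T^{-1/(2+\eta)}$, and let $\ell$ be the least integer with $\Delta u(\ell+1)\geq B_1+1$. Then $\ell\to\infty$, $\ell=O(\log T)$, $\Delta u(\ell+1)\leq C$ and $r_1^\ell\leq C/\Delta$. Hence
\begin{equation}\label{eq:Y}
Y\triangleq Tq^\ell\geq\kappa T\Delta^\eta=\kappa\Delta^{-2}=\kappa T^{2/(2+\eta)}.
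\end{equation}
With $\kappa_1=(1-q)/8$, the optimal cost on $\theta^\Delta$ is at most $T(g_1+g')-4\kappa_1Y+C$ for large $T$.

\emph{An arbitrary policy on $\theta^\Delta$}: By \eqref{eq:others} and \eqref{eq:one},
\begin{equation}\label{eq:regD}
\reg_\Delta(T)\geq4\kappa_1Y-C-\sum_{k<T}\E_\Delta\big[I_k\big(\Delta u(\sigma_k+1)-\kappa_0\big)\big].
\end{equation}
By Lemma~\ref{lem:cost} and $r_1q<1$, there are constants $j_0$ and $B_2$ such that
$$\Delta u(j+1)\leq\kappa_0\ \text{ for }j<\ell-j_0,\qquad\Delta u(j+1)\leq B_2\ \text{ for }j\leq\ell+j_0,\qquad\Delta\sum_{j>\ell+j_0}q^ju(j+1)\leq\kappa_1q^\ell.$$
Let $Z$ count the times $k\in[\ell-j_0,T)$ for which the preceding $\ell-j_0$ variables $U_i$ are all at least $1-q$. It includes every $k<T$ with $\sigma_k\geq\ell-j_0$. So the sum in \eqref{eq:regD} is at most $\kappa_1Y+B_2\E_\Delta\min\{D,Z\}$.

Two of the events counted by $Z$ at distance $i$ are independent if $i\geq\ell-j_0$, and otherwise have joint probability $q^{\ell-j_0+i}$. Thus $\E Z^2\leq C(Y^2+Y)\leq CY^2$. Let $\mathcal A=\{D>\kappa_1Y/B_2\}$. Bounding the minimum by $D$ outside $\mathcal A$, and using the Cauchy-Schwarz inequality on $\mathcal A$, we obtain
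\begin{equation}\label{eq:regD2}
\reg_\Delta(T)\geq2\kappa_1Y-CY\sqrt{\Prob_\Delta(\mathcal A)}-C.
\end{equation}

Suppose that $\reg_0(T)\leq\xi\Delta^{-2}$ for a small constant $\xi>0$. By \eqref{eq:reg0}, $\E_0D\leq C\xi\Delta^{-2}$ for large $T$. Markov's inequality and \eqref{eq:Y} give $\Prob_0(\mathcal A)\leq C\xi$. Pinsker's inequality and \eqref{eq:kl} then give $\Prob_\Delta(\mathcal A)\leq C\sqrt\xi$. For small enough $\xi$, \eqref{eq:regD2} yields $\reg_\Delta(T)\geq\kappa_1Y-C$. So one of the two instances has regret at least $\kappa T^{2/(2+\eta)}$.

\emph{The square-root bound}: Now let $q_{n,m}=r_n^{-\eta}$ on all links, and obtain $\theta^\pm$ by adding $\pm\Delta$ to $\theta_{1,2}$. Take $\Delta=\kappa/\sqrt T$, with $\kappa$ so small that the two observation laws are within $1/4$ in total variation. Both instances lie in $\Theta_\delta(\eta)$ for small $\delta$ and large $T$.

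Let $D'$ count the slots in which sensor 1 uses a channel other than 2. Exchanging the users of two channels affects only sensor 1. So \eqref{eq:sens} and \eqref{eq:gaps} give
$$\reg_+(T)\geq\kappa\Delta\E_+D'-C,\qquad\reg_-(T)\geq\kappa\Delta\E_-D-C.$$
We may assume that the expected total cost on $\theta^+$ is at most $(g_{\theta^+}+1)T$, since otherwise the regret is linear. If $D+D'\leq T/(4L)$ and $T\geq4L$, then sensor 1 has age at least $L$ at half of the times, and the total cost is at least $c_1(L)T/2$. For a large constant $L$, this event has $\Prob_+$-probability at most $1/4$.

If $\Prob_-(D>T/(8L))\geq1/4$, then $\reg_-(T)\geq\kappa\sqrt T$. Otherwise $\Prob_+(D>T/(8L))\leq1/2$. Then $\Prob_+(D'>T/(8L))\geq1/4$, and $\reg_+(T)\geq\kappa\sqrt T$.
\end{proof}

\begin{remark}
For $N\leq M$, every link of the instances $\theta^\Delta$ can be chosen stabilizing. The larger exponent is therefore not caused by a risk of instability. Given the ages, the estimation errors are Gaussian. By Theorem~\ref{thm:moments}, the transition at $\eta=2$ is thus the point at which their fourth moments cease to be bounded.
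\end{remark}

The alternatives in Theorem~\ref{thm:main}(ii) depend on the horizon. For fixed instances, the change of measure argument of \cite{LR} gives the following.

\begin{theorem}\label{thm:nolog}
If $N,M\geq2$, no policy has $\reg_\theta(T)=O(\log T)$ for every $\theta\in\bigcup_\delta\Theta_\delta$, even with a constant that depends on $\theta$.
\end{theorem}
\begin{proof}
Suppose one does. Take $\theta^0$ and $\theta^\Delta$ as above, now with $\Delta>0$ fixed. Apply Lemma~\ref{lem:exchange} to $\theta^\Delta$ with $\epsilon<\min\{\Delta,\min_n\theta_n^*\}$. The link it provides has positive reception probability, and equals $(1,2)$ if it belongs to sensor 1.

Draw an outcome for every link in every slot, and divide time into windows of $L$ slots. Call a window \emph{special} if, throughout it, all links of sensor 1 fail and all other links of positive probability succeed. Suppose that in a special window link $(1,2)$ is unused and all gaps are at most $\omega$. In its last $N$ slots, the lemma then selects some sensor $n\geq2$ twice. At the second selection that sensor has age below $N$, so $c_1(L-N)\leq\Lambda\max_nc_n(N)$. Fix $L$ so large that this is false.

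It follows that $D+\omega^{-1}\sum_{k<T}G_{\theta^\Delta}(s_k,a_k)$ is at least the number of special windows. For some $\nu>0$, that number exceeds $2\nu T$ except with exponentially small probability. By \eqref{eq:gaps}, \eqref{eq:reg0} and Markov's inequality,
$$\Prob_\Delta(D<\nu T)+\Prob_0(D\geq\nu T)=O(T^{-1}\log T).$$
By the Bretagnolle-Huber inequality \cite{LS}, the left side is at least $\frac12\exp(-\mathrm{KL}(\Prob_0\|\Prob_\Delta))$. Hence \eqref{eq:kl} and \eqref{eq:reg0} give $\liminf_T\reg_0(T)/\log T\geq\kappa\Delta^{-2}$, with $\kappa$ independent of $\Delta$. Letting $\Delta\downarrow0$ gives a contradiction.
\end{proof}

Finally, the effect of the margin on the exponent disappears in the simpler models, including the single-process model of \cite{LQL}.

\begin{theorem}\label{thm:shared}
(i) If it is known that $\theta_{n,m}$ does not depend on $n$, and in particular if $N=1$, then a variant of MAOS has regret $O(\sqrt T\log T)$.\\
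(ii) If $M=1$, a variant has regret $O(\sqrt T\log^2T)$.\\
Both bounds are uniform over the corresponding instances in $\Theta_\delta$, and the expected error covariances are bounded.
\end{theorem}
\begin{proof}
In both cases set $J=J_0$. In case (i), also pool the samples of each channel, and choose optimal actions that use exactly the $\min\{N,M\}$ channels with the largest $\tilde\theta$, with a fixed tie-breaking order. Such actions exist by \eqref{eq:sens}. The proofs of Lemma~\ref{lem:run} and Theorem~\ref{thm:stable} are unchanged, and \eqref{eq:decomp} holds with $\alpha=1/2$. It remains to bound $\Sigma$.

(i) Now $e_k\leq N$ is constant in each epoch and determined at its start $t$. By Lemma~\ref{lem:run}(ii), the conditional contribution of that epoch to $\Sigma$ is at most $C(c(s_t)+J_0e_t)$. All epochs starting before $\zeta$, except possibly the last, are complete. So their terms $J_0e_t$ add up to at most $NJ_0+\sum_{t_1\leq k<\zeta}e_k\leq C\sqrt T\log T$. Their terms $c(s_t)$ have total expectation at most $C\sqrt T\,\E z$.

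(ii) For $t_1\leq k<\zeta$ we have $c(s_k)\leq b$, so all ages are at most $C\log^2T$. Each link has therefore been used at least $\kappa(k-t_1+1)/\log^2T$ times, and $e_k\leq C(\log^2T)/\sqrt{k-t_1+1}$. Lemma~\ref{lem:run}(ii) gives $\Sigma\leq C\sqrt T\log^2T\,\E z$.

Summing over runs as before completes the proof.
\end{proof}

\section{Numerical Example}\label{sec:num}
Take $N\geq2$ copies of the scalar plant $A=1.45$ used in \cite{LQL}, and $M\geq2$ channels. The classical critical probability is $1-A^{-2}\approx0.524$, and the second one is $1-A^{-4}\approx0.774$. Evaluating \eqref{eq:eta} and \eqref{eq:alpha} gives the following values.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
Guaranteed best reception probability & 0.55 & 0.60 & 0.70 & 0.80\\\hline
Margin $\eta$ & 1.07 & 1.23 & 1.62 & 2.17\\\hline
Minimax regret exponent & 0.651 & 0.619 & 0.552 & 0.500\\\hline
\end{tabular}
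\end{center}

\section{Conclusion}\label{sec:concl}
When several unstable processes compete for links of unknown quality, the minimax estimation regret has exponent $\max\{1/2,2/(2+\eta)\}$. Reception probabilities above $1-\rho(A_n)^{-2}$ suffice for stability with known statistics, but learning at the square-root rate requires the guarantee $1-\rho(A_n)^{-4}$. One stable algorithm attains the exponent for every margin. The exact subpolynomial factor, computationally efficient implementations, and channels with memory remain open.

\end{document}
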